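\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\SG}{\mathrm{SG}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\ph}{\varphi}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\patch}{patch}

\begin{document}
\title{Inheritance of Base Linear Scaled Graphs by Reset Systems: A Storage Criterion and a Dichotomy for the Reset Map}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This letter studies which reset maps keep the scaled graphs of a time-regularized reset system inside the closed hard scaled graph of its base linear system. For any square base system, it suffices to have one storage function per supporting disk that does not increase at resets. This is also necessary if the inclusion is to hold for all reset laws and dwell times. The result strengthens a theorem of de Groot, Heemels and van den Eijnden: normality, controllability and stability are dropped, the reset condition is weaker, and the bound can be strictly smaller. For a minimal base system and a reset law that the input can trigger at every state, we then prove a dichotomy. The reset matrices that give the inclusion for all dwell times either lie in a hyperplane, or fill a neighborhood of every $\alpha I$ with $|\alpha|<1$. The second case occurs for almost every base system. Under a regularity assumption that is automatic for a single input, it occurs exactly when the transients under all stabilizing scalar feedback gains are uniformly bounded.
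\end{abstract}

\section{Introduction}
\IEEEPARstart{R}{esetting} the state of a linear controller can achieve transient specifications that no linear time-invariant (LTI) controller meets \cite{Beker}. It can also destroy properties of the base linear system (BLS), that is, of the same controller with resets switched off. A designer therefore needs to know which resets are safe. For passivity, sufficient conditions were given by Carrasco, Ba\~nos and van der Schaft \cite{Carrasco}.

Scaled graphs (SGs) \cite{Chaffey,Chen} display all gain, passivity and sector properties of a system in one planar set. Outer bounds for the SG of a reset system were obtained from linear matrix inequalities (LMIs) in \cite{Eijnden,Groot25}. For LTI systems, including unstable and non-normal ones, the closed hard SG is known exactly \cite{Krebbekx,Nauta}, and the relation between soft and hard containment is studied in \cite{Baron}.

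The closest work is that of de Groot, Heemels and van den Eijnden \cite{Groot26}. Their Theorem~2 places the SGs of a reset system in the closed soft SG of its BLS with the holes filled. It assumes that the BLS is stable, controllable and normal. It also assumes that resets do not increase \emph{any} quadratic storage function of the BLS for \emph{any} circular supply rate. We will see that this last assumption is severe. For a stable minimal BLS and a reset law that the input can trigger at every state, it confines the reset matrix $R$ to a hyperplane as soon as there are three states. For such a BLS with one input and a real pole, it forces $R=\alpha I$. This leaves open whether inheritance of the SG survives even a small error in the reset map.

We make three contributions. First, for an arbitrary square BLS, we bound the SGs of the reset system by the closed hard SG of the BLS, using one storage function per supporting disk. The bound is optimal, and the condition is necessary for it to hold under all reset laws and dwell times (Theorem~\ref{th:main}). This part combines the storage arguments of \cite{Willems,Carrasco,Groot25} with the LTI description in \cite{Krebbekx,Nauta}. Second, for a minimal BLS and an input-triggered reset law, we prove that the set of reset matrices with this property for all dwell times either lies in a hyperplane or contains a full-dimensional double cone (Theorem~\ref{th:dich}). For regular systems a uniform bound on LTI transients decides between the two cases, and the second is generic. This is the main new step, and it rests on constructing uniformly well-conditioned solutions for a family of critical bounded real LMIs. Third, we derive a feedback test and a design procedure, and we determine the whole set of reset matrices for the base controller used in \cite{Groot26}.

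\section{Background and preliminaries}
We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the induced matrix norm, and $|x|_P^2=x^\top Px$. The condition number of $P\succ0$ is $\lambda_{\max}(P)/\lambda_{\min}(P)$. Closures of planar sets are taken in $\C_\infty=\C\cup\{\infty\}$. For compact $S\subset\C$, $\patch(S)$ is the union of $S$ and the bounded components of $\C\setminus S$.

\subsection{Signals and scaled graphs}
Let $\langle u,y\rangle_T=\int_0^Tu^\top y\,dt$ and $\|u\|_T^2=\langle u,u\rangle_T$. The space $\mathcal L_{2e}^n$ consists of the functions $u:\R_{\ge0}\to\R^n$ with $\|u\|_T<\infty$ for all finite $T$, and $\mathcal L_2^n$ of those for which $T=\infty$ is allowed. If $\|u\|_T\ne0$, the \emph{points} of $(u,y)$ at horizon $T$ are the $\zeta\in\C$ with
\[
\operatorname{Re}\zeta=\langle u,y\rangle_T/\|u\|_T^2,\qquad |\zeta|=\|y\|_T/\|u\|_T .
\]
The \emph{hard} graph $\SG_e(H)$ of a system $H$ collects the points of its input-output pairs at all finite horizons. The \emph{soft} graph $\SG(H)$ collects the points at $T=\infty$ of its pairs in $\mathcal L_2^n\times\mathcal L_2^n$. A dagger denotes the image under $\zeta\mapsto1/\zeta$.

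\subsection{Uniformly bounded transients}
We need the following part of the Kreiss matrix theorem.

\begin{theorem}[\cite{Kreiss59,Kreiss62}]\label{th:kreiss}
Let $\mathfrak F\subseteq\R^{m\times m}$. Then $\|e^{Ft}\|$ is bounded over $F\in\mathfrak F$ and $t\ge0$ if and only if there is $c$ such that each $F\in\mathfrak F$ admits $U$ with $I\preceq U\preceq cI$ and $F^\top U+UF\preceq0$. The same holds for the powers $F^k$, $k\geq 0$, with the inequality $F^\top UF\preceq U$.
\end{theorem}

\section{Inheritance of SGs by reset systems}

\subsection{Reset systems}
As in \cite{Groot26}, we consider
\begin{equation}\label{eq:reset}
\cR:\begin{cases}
\dot x=Ax+Bu,\ \dot\tau=1,&(x,u)\in\mathcal F\text{ or }\tau\le\delta,\\
x^+=Rx,\ \tau^+=0,&(x,u)\in\mathcal J\text{ and }\tau\ge\delta,\\
y=Cx+Du,
\end{cases}
\end{equation}
with $x\in\R^m$, $m\ge1$, $u,y\in\R^n$, $x(0)=0$, $\tau(0)=0$ and dwell time $\delta>0$. The \emph{reset law} is a symmetric matrix $M$, with $\mathcal F=\{v\mid v^\top Mv\ge0\}$ and $\mathcal J=\{v\mid v^\top Mv\le0\}$. The jump condition is tested on the value of $u$ at the reset instant. The BLS is $(A,B,C,D)$, with transfer function $G$.

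Resets can only occur at states in
\[
X_M=\{x\mid (x,u)\in\mathcal J\text{ for some }u\}.
\]
We call $M$ \emph{input-triggered} if $X_M=\R^m$. Examples are $M=0$, the classical law that resets when $u^\top y\le0$, and the law in the example of \cite{Groot26}; in each case take $u=0$. For such $M$ we have the following property.
\begin{itemize}
\item[(P)] For any input, the trajectory that resets exactly at $\delta,2\delta,\dots$ becomes a solution of \eqref{eq:reset} after $u$ is redefined at these instants.
\end{itemize}
Indeed, $\tau\le\delta$ throughout, and the redefinition changes no integral.

\subsection{The hard SG of the base system}
For $\ph\in\R/2\pi\mathbb Z$, rotate the input and output into
\[
w=u\cos\ph+y\sin\ph,\qquad z=y\cos\ph-u\sin\ph .
\]
If $E_\ph=I\cos\ph+D\sin\ph$ is invertible, then $w$ can serve as the input, and the flow becomes
\begin{gather*}
\dot x=A_\ph x+B_\ph w,\qquad z=C_\ph x+D_\ph w,\\
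A_\ph=A-\sin\ph\,BE_\ph^{-1}C,\qquad B_\ph=BE_\ph^{-1},\\
C_\ph=E_\ph^{-1}C,\qquad D_\ph=(D\cos\ph-I\sin\ph)E_\ph^{-1}.
\end{gather*}
Thus $A_\ph$ describes the scalar feedback $u=-y\tan\ph$. Let $H_\ph$ be the transfer function from $w$ to $z$. Let $\Phi$ be the set of $\ph$ for which $E_\ph$ is invertible and $H_\ph$ is stable. For $\ph\in\Phi$ put
\[
\gamma_\ph=\|H_\ph\|_{\mathcal H_\infty},\qquad q_\ph(u,y)=\gamma_\ph^2|w|^2-|z|^2 .
\]
Output feedback preserves controllability and observability. Hence, for a minimal BLS, $\Phi$ is the open set on which $E_\ph$ is invertible and $A_\ph$ is Hurwitz. Finally, define the spherical disks
\[
\cD(\ph,\gamma)=\{\zeta\mid|\zeta\cos\ph-\sin\ph|\le\gamma|\cos\ph+\zeta\sin\ph|\},
\]
which include $\infty$ when $|\cos\ph|\le\gamma|\sin\ph|$, and write
\[
\cK=\overline{\SG_e(G)}.
\]

\begin{lemma}\label{lem:hard}
For every BLS, $\cK=\bigcap_{\ph\in\Phi}\cD(\ph,\gamma_\ph)$, where an empty intersection is $\C_\infty$. If $A$ is Hurwitz, then $\cK\subseteq\patch(\overline{\SG(G)})$. This inclusion can be strict, even for normal minimal systems.
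\end{lemma}

The first statement reparametrizes results of \cite{Krebbekx,Nauta}. Appendix~\ref{app:hard} contains a proof of the whole lemma. It follows that $\SG_e(\cR)\subseteq\cK$ if and only if all solutions of \eqref{eq:reset} satisfy
\begin{equation}\label{eq:iqc}
\int_0^Tq_\ph\,dt\ge0\qquad\text{for all }T>0,\ \ph\in\Phi .
\end{equation}

\begin{definition}
A \emph{storage function} for $\ph\in\Phi$ is a map $V:\R^m\to[0,\infty]$ with $V(0)=0$ such that, along all trajectories of the BLS and for all $t_0\le t_1$,
\[
V(x(t_1))\le V(x(t_0))+\int_{t_0}^{t_1}q_\ph\,dt .
\]
\end{definition}

For $V=|x|_P^2$ with $P\succeq0$, this is the LMI
\begin{equation}\label{eq:lmi}
2x^\top P(Ax+Bu)\le q_\ph(u,Cx+Du)\quad\text{for all }x,u .
\end{equation}
We recall its two extreme solutions. Let $(A,B)$ be controllable, and define along the BLS
\begin{align*}
V_a^T(\xi)&=\sup\Big\{-\textstyle\int_0^Tq_\ph\,dt\ \Big|\ x(0)=\xi\Big\},\\
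V_r^T(\xi)&=\inf\Big\{\textstyle\int_0^Tq_\ph\,dt\ \Big|\ x(0)=0,\ x(T)=\xi\Big\}.
\end{align*}
The choice $w=0$ gives $q_\ph\le0$, so $V_a^T$ is nonnegative and nondecreasing in $T$. Waiting at the origin shows that $V_r^T$ is nonincreasing. Concatenation gives $V_a^T\le V_r^T<\infty$. Both are quadratic forms, being finite values of linear-quadratic problems. Their limits as $T\to\infty$ are the available storage $|\xi|^2_{P_-}$ and the required supply $|\xi|_{P_+}^2$, which are storage functions \cite{Willems}. So $0\preceq P_-\preceq P_+$ solve \eqref{eq:lmi}. If $(C,A)$ is observable, the choice $w=0$ also shows $P_-\succ0$.

\subsection{A storage criterion}
We can now state the improved inheritance theorem.

\begin{theorem}\label{th:main}
Let $(A,B,C,D)$ be arbitrary.
\begin{enumerate}
\item[(i)] Suppose that each $\ph\in\Phi$ has a storage function $V_\ph$ with
\begin{equation}\label{eq:jump}
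V_\ph(Rx)\le V_\ph(x)\qquad\text{for all }x\in X_M .
\end{equation}
Then, for every $\delta>0$,
\begin{equation}\label{eq:incl}
\SG(\cR)\subseteq\cK\quad\text{and}\quad\SG_e(\cR)\subseteq\cK .
\end{equation}
\item[(ii)] The inclusions \eqref{eq:incl} hold for all $M$ and all $\delta>0$ if and only if each $\ph\in\Phi$ has a storage function satisfying \eqref{eq:jump} on all of $\R^m$.
\item[(iii)] They hold for all $M$ and $\delta>0$ if $R=\alpha I$, $|\alpha|\le1$.
\item[(iv)] If $R=0$ and $M$ is input-triggered, then $\bigcup_{\delta>0}\SG(\cR)$ is dense in $\cK$. So no smaller closed set can replace $\cK$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) A solution has finitely many resets in $[0,T]$, each at a state in $X_M$. Chaining the storage inequality and \eqref{eq:jump} gives $0\le V_\ph(x(T))\le\int_0^Tq_\ph\,dt$, which is \eqref{eq:iqc}. Each point of $\SG(\cR)$ is a limit of points of $\SG_e(\cR)$, and $\cK$ is closed.

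(ii) Sufficiency is (i). For necessity we only use $M=0$. Let $V(\xi)$ be the supremum of $-\int_0^Tq_\ph\,dt$ over trajectories from $\xi$, with any $T\ge0$, any input, and any finite list of reset instants $0\le t_1\le\dots\le t_k\le T$. Taking $T=0$ gives $V\ge0$. Prefixing a piece of flow gives the storage inequality. Prefixing a reset at time zero gives $V(R\xi)\le V(\xi)$.

It remains to show $V(0)=0$. If $0<t_1<\dots<t_k<T$, the trajectory from zero solves \eqref{eq:reset} with $M=0$ and small $\delta$, so $\int_0^Tq_\ph\,dt\ge0$. For fixed $u$, the integral is continuous in $(t_1,\dots,t_k)$ by dominated convergence. The inequality therefore extends to all lists.

(iii) For $R=I$ the resets have no effect, so \eqref{eq:incl} holds. The function $V$ constructed in (ii) for $R=I$ satisfies $V(\alpha\xi)=\alpha^2V(\xi)$ for $\alpha\ne0$, by linearity, and $V(0)=0$. Thus it satisfies \eqref{eq:jump} for $\alpha I$.

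(iv) Given an input on $[0,T]$, extend it by zero, set $\delta=T$, and use (P). The output agrees with that of $G$ up to time $T$ and vanishes almost everywhere afterwards. Hence the union contains $\SG_e(G)$.
\end{proof}

To compare with \cite{Groot26}, let $\mathbf P$ be the set of $P\succeq0$ that satisfy \eqref{eq:lmi} with $q_\ph$ replaced by $\pm(|y-\lambda u|^2-r^2|u|^2)$, for some sign, $\lambda\in\R$ and $r>0$. After a Schur complement, the reset hypothesis of \cite[Theorem~2]{Groot26} is
\begin{equation}\label{eq:old}
\forall P\in\mathbf P\ \ \exists\rho\ge0:\ \ \diag(P-R^\top PR,\,0)+\rho M\succeq0 .
\end{equation}

\begin{proposition}\label{prop:old}
Let $A$ be Hurwitz, let $(A,B)$ be controllable, and assume \eqref{eq:old}. Then the hypothesis of Theorem~\ref{th:main}(i) holds. If, moreover, the BLS is minimal and $M$ is input-triggered, then:
\begin{enumerate}
\item[(i)] for $m\ge3$, $R$ lies in a proper subspace of $\R^{m\times m}$ that depends only on $A$;
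\item[(ii)] if $n=1$ and $A_\ph$ has a real eigenvalue for some $\ph\in\Phi$, then $R=\alpha I$ with $|\alpha|\le1$.
\end{enumerate}
\end{proposition}

\begin{proof}
Suppose $P\succeq0$ satisfies \eqref{eq:lmi} with $\gamma_\ph$ replaced by some $\gamma$. By increasing $\gamma$, we may assume $\gamma>0$ and $\gamma^2\sin^2\ph\ne\cos^2\ph$. The form $\gamma^2|w|^2-|z|^2$ is then indefinite and has a nonzero coefficient of $|y|^2$. Completing the square shows that a positive multiple of $P$ lies in $\mathbf P$. By \eqref{eq:old}, $|Rx|_P\le|x|_P$ on $X_M$. The choice $P=P_-$ proves the first claim.

Now let the BLS be minimal, $X_M=\R^m$, and $\ph\in\Phi$. If $A_\ph^\top P+PA_\ph\prec0$, scale $P$ so that $A_\ph^\top P+PA_\ph+C_\ph^\top C_\ph\prec0$. Then \eqref{eq:lmi} holds with a large $\gamma$, so $R^\top PR\preceq P$. Since $A_\ph$ is Hurwitz, this extends by approximation to all $P$ with $A_\ph^\top P+PA_\ph\preceq0$. For a complex left eigenvector $\ell$ of $A_\ph$, take $|x|_P^2=|\ell x|^2$ to get
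\begin{equation}\label{eq:ell}
|\ell Rx|\le|\ell x|\qquad\text{for all }x\in\R^m .
\end{equation}
So $R$ leaves invariant the real kernel of $\ell$, which has codimension one or two. With $\ph=0$, this proves (i).

For $n=1$, the matrices $A_\ph$ are the matrices $A-kBC$, $k\in\R$. Put $\ell(s)=C\operatorname{adj}(sI-A)$, $p_0(s)=\det(sI-A)$ and $p_1(s)=\ell(s)B$. Then $A-kBC$ has characteristic polynomial $p_0+kp_1$, and
\[
\ell(s)(sI-A+kBC)=(p_0(s)+kp_1(s))\,C .
\]
Let $s_0$ be a real eigenvalue for a stabilizing $k$. Minimality gives $p_1(s_0)\ne0$. For real $s$ near $s_0$, the gain $-p_0(s)/p_1(s)$ is therefore stabilizing, with left eigenvector $\ell(s)$. By \eqref{eq:ell}, $\ell(s)R=\alpha(s)\ell(s)$ with $|\alpha(s)|\le1$. As $R$ has finitely many eigenvalues, one value $\alpha$ occurs for infinitely many $s$. By observability, the entries of $\ell$ form a basis of the polynomials of degree less than $m$, so any $m$ of these rows are independent. Hence $R=\alpha I$.
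\end{proof}

By Proposition~\ref{prop:old} and Lemma~\ref{lem:hard}, Theorem~\ref{th:main} contains \cite[Theorem~2]{Groot26}.

\subsection{A dichotomy for the reset map}
We next determine how many reset maps are gained. Put
\[
\cA_M=\{R\in\R^{m\times m}\mid\eqref{eq:incl}\text{ holds for all }\delta>0\},
\]
and define the closed-loop polynomial
\begin{align*}
\chi_\ph(s)&=\det\begin{bmatrix}sI-A&-B\\ C\sin\ph&E_\ph\end{bmatrix}\\
&=\det(sI-A)\det(I\cos\ph+G(s)\sin\ph).
\end{align*}
It equals $\det E_\ph\det(sI-A_\ph)$ when $E_\ph$ is invertible. We call the BLS \emph{regular} if $\chi_\ph\not\equiv0$ for all $\ph\in\overline\Phi$. This holds if no real constant is an eigenvalue of $G(s)$ for all $s$. In particular, every minimal BLS with $n=1$ is regular.

\begin{theorem}\label{th:dich}
Let the BLS be minimal and let $M$ be input-triggered. The following are equivalent.
\begin{enumerate}
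\item[(a)] $\cA_M$ is not contained in a linear hyperplane of $\R^{m\times m}$.
\item[(b)] There is $\kappa\ge1$ such that, for every $\ph\in\Phi$, \eqref{eq:lmi} has a solution $P_\ph\succ0$ with condition number at most $\kappa^2$.
\item[(c)] There is $\kappa\ge1$ such that $\cA_M$ contains every $R$ with
\begin{equation}\label{eq:cone}
|\alpha|+\kappa\|R-\alpha I\|\le1\quad\text{for some }\alpha\in\R .
\end{equation}
\end{enumerate}
These conditions imply
\begin{enumerate}
\item[(d)] $\|e^{A_\ph t}\|$ is bounded over $\ph\in\Phi$ and $t\ge0$.
\end{enumerate}
If the BLS is regular, all four conditions are equivalent.
\end{theorem}

Condition (d) can be checked at the ends of the intervals of stabilizing gains.

\begin{corollary}\label{cor:generic}
Let the BLS be minimal and let $M$ be input-triggered. Suppose that, for each $\ph\in\partial\Phi$, the polynomial $\chi_\ph$ is nonzero, has degree at least $m-1$, and has no multiple root on $j\R$. Then (a)--(d) hold. For $n=1$ this assumption on $\chi_\ph$ is also necessary. For all $m,n\geq 1$, Lebesgue-almost every $(A,B,C,D)$ is minimal and satisfies it.
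\end{corollary}

Both results are proved in Appendices~\ref{app:dich} and~\ref{app:cor}. We add four remarks.
\begin{enumerate}
\item Let $M$ be input-triggered and $m\ge3$. For almost every stable BLS, $\cA_M$ has nonempty interior, whereas \eqref{eq:old} holds only on a set of measure zero.
\item For a stable minimal BLS with $n=1$, Corollary~\ref{cor:generic} applies if $CB\ne0$ and $G'(j\omega)\ne0$ for all $\omega\in\R$.
\item Under (b), no jump with $|x^+-\alpha x|\le(1-|\alpha|)|x|/\kappa$ increases any $|x|_{P_\ph}$. The proof of Theorem~\ref{th:main}(i) then gives \eqref{eq:incl} for every $M$, also when the reset error is nonlinear or varies from one reset to the next.
\item The necessity statements concern all dwell times at once. For one fixed pair $(M,\delta)$ we only claim sufficiency. We also do not claim that the storage functions in Theorem~\ref{th:main}(ii) can always be taken quadratic.
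\end{enumerate}

\section{Stability analysis and design}

\subsection{A feedback test}
Connect $\cR$ to a causal plant $H_1$ with $H_1(0)=\{0\}$, input $u_1$ and output $y_1$, through $u=y_1$ and $u_1=d-y$. The next statement is the hard separation principle of \cite{Chen} applied to \eqref{eq:incl}.

\begin{theorem}\label{th:fb}
Let $R\in\cA_M$. Suppose that $|\zeta_1-\zeta_2|\ge r>0$ for all finite $\zeta_1\in\SG_e^\dagger(-H_1)$ and $\zeta_2\in\cK$. Then every closed-loop solution with signals in $\mathcal L_{2e}^n$ satisfies $\|y_1\|_T\le\|d\|_T/r$ for all $T>0$.
\end{theorem}

\begin{proof}
Let $\|y_1\|_T\ne0$, so that $\|u_1\|_T\ne0$. Let $\zeta_1$ and $\zeta_2$ be the points of $(y_1,y-d)$ and $(y_1,y)$ in the closed upper half-plane. They lie in $\SG_e^\dagger(-H_1)$ and $\cK$, respectively. For a pair $(y_1,v)$, the real and imaginary parts of $\|y_1\|_T\,\zeta$ are the component of $v$ along $y_1$ and the norm of its orthogonal component. This map is $1$-Lipschitz in $v$, so $r\|y_1\|_T\le\|d\|_T$.
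\end{proof}

\subsection{Design procedure}
\noindent\textbf{Step 1:} Shape a minimal BLS so that $\cK$ is separated from $\SG_e^\dagger(-H_1)$, and check the condition of Corollary~\ref{cor:generic}.

\smallskip\noindent\textbf{Step 2:} For $\ph\in\Phi$, minimize $t$ subject to $I\preceq P\preceq tI$ and \eqref{eq:lmi} with $q_\ph$ replaced by $hq_\ph$, $h>0$. This is a semidefinite program in $(P,t,h)$. Let $\kappa^2$ be the supremum of the optimal values, which is finite by Corollary~\ref{cor:generic}.

\smallskip\noindent\textbf{Step 3:} Tune $M$ and $\delta$ freely. Tune $R$ over \eqref{eq:cone}, or over the convex set given by $R^\top PR\preceq P$ for the matrices $P$ of Step~2, which contains \eqref{eq:cone}.

\smallskip
If only finitely many angles are used, the same conclusions hold with $\cK$ replaced by the intersection of the corresponding disks.

\section{Example}
The base controller in \cite{Groot26} is $G(s)=0.1+0.055/(s^2+s+1)$. With $v=4u-3x_2$, a minimal realization is
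\[
\dot x_1=\tfrac12(v-x_1),\quad\dot x_2=\tfrac12(x_1-x_2),\quad y=0.055x_2+0.1u .
\]
The pairs $(u,y)$ and $(v,x_2)$ determine each other linearly. The feedback $v=0$ gives the real eigenvalue $-1/2$. So, for input-triggered $M$, \eqref{eq:old} allows only $R=\alpha I$. We show that, for every input-triggered $M$,
\begin{equation}\label{eq:ex}
\cA_M=\{R\in\R^{2\times2}\mid R_{21}=0,\ \|R\|\le1\}.
\end{equation}
This set is three-dimensional. It includes the partial resets $\diag(\alpha,1)$ and $\diag(1,\alpha)$ with $|\alpha|\le1$.

Call a quadratic form in $(v,x_2)$ \emph{valid} for a system if its integral over $[0,T]$ is nonnegative for all $T$ and all solutions from zero. By \eqref{eq:iqc} and the definition of $\cK$, \eqref{eq:incl} holds exactly when every form valid for $G$ is valid for $\cR$. Put $W_\nu=4(x_1^2+\nu x_2^2)$. Along the flow,
\begin{equation}\label{eq:id}
g_\nu:=(v+\nu x_2)^2-4\nu x_2^2=\dot W_\nu+e^2,
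\end{equation}
where $e=v-2x_1+\nu x_2$. The right side of \eqref{eq:ex} consists precisely of the $R$ with $W_\nu(Rx)\le W_\nu(x)$ for all $x$ and all $\nu\ge1$. To see this, use $\nu=1$ and $\nu\to\infty$ in one direction, and $W_\nu=W_1+4(\nu-1)x_2^2$ in the other.

For such $R$, each $g_\nu$ with $\nu\ge1$ is valid for $\cR$. Let $g$ be valid for $G$. Short horizons show that its coefficient of $v^2$ is nonnegative. After adding an arbitrarily small multiple of $v^2$ and scaling, $g=(v+kx_2)^2-cx_2^2$. Only $c>0$ needs attention. In that case $1/((2s+1)^2+k)$ is stable with norm at most $c^{-1/2}$. Hence $k>-1$ and
\[
c\le\min_{t\ge0}\big[(1+k-t)^2+4t\big]=\begin{cases}4k,&k\ge1,\\(1+k)^2,&k\le1 .\end{cases}
\]
In the first case $g\ge g_k$. In the second, $g\ge\frac{1+k}2g_1+\frac{1-k}2(v-x_2)^2$. So $g$ is valid for $\cR$.

Conversely, let $R\in\cA_M$ and $\nu>1$. With input $e$, the flow is controllable and has eigenvalues $\pm\frac j2\sqrt{\nu-1}$. Its Gramians grow linearly, so we can steer $0$ to any $x$, and $Rx$ to $0$, each in time $\delta$ with $\int e^2dt=O(1/\delta)$. By (P) and \eqref{eq:id},
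\[
0\le\int_0^{2\delta}g_\nu\,dt=W_\nu(x)-W_\nu(Rx)+O(1/\delta).
\]
Letting $\delta\to\infty$, and including $\nu=1$ by continuity, proves \eqref{eq:ex}.

Here $CB=0$, and the example falls on the hyperplane side of Theorem~\ref{th:dich}. Now replace the numerator $0.055$ by $0.055+\epsilon s$, with real $\epsilon\notin\{0,0.055\}$. Then $CB=\epsilon$, and the numerator $-\epsilon s^2-0.11s+\epsilon-0.055$ of $G'$ has no root on $j\R$. By Corollary~\ref{cor:generic}, $\cA_M$ becomes four-dimensional.

\section{Conclusions}
A reset map keeps the SGs inside the closed hard SG of the base system, for all reset laws and dwell times, exactly when it respects one storage function per supporting disk. For minimal base systems and input-triggered laws, the matrices that give the inclusion for all dwell times either lie in a hyperplane or fill a neighborhood of the strict scalar contractions. The second case is generic, so inheritance typically tolerates errors in the reset map and leaves all its entries available for tuning. An exact test for one fixed reset law and dwell time remains open.

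\appendices
\section{Proof of Lemma~\ref{lem:hard}}\label{app:hard}
We use the convexity argument of \cite{Pates,Nauta}. The map $\beta(\zeta)=(1-|\zeta|^2,\,2\operatorname{Re}\zeta)/(1+|\zeta|^2)$ takes $\C_\infty$ continuously onto the closed unit disk. It identifies only conjugate points, and it takes $\R\cup\{\infty\}$ onto the unit circle. A point $\zeta$ of $(u,y)$ satisfies
\begin{gather}
\beta(\zeta)=\frac{(\|u\|_T^2-\|y\|_T^2,\ 2\langle u,y\rangle_T)}{\|u\|_T^2+\|y\|_T^2},\notag\\
(\cos2\ph,\sin2\ph)\cdot\beta(\zeta)=\frac{\|w\|_T^2-\|z\|_T^2}{\|w\|_T^2+\|z\|_T^2}.\label{eq:support}
\end{gather}
So the sets $\cD(\ph,\gamma)$ are preimages of closed half-planes.

Two quadratic forms map the unit sphere of a real inner product space of dimension at least three onto a convex set \cite{Brickman}. Apply this to the graph of $G$: the points at a fixed horizon have a convex image under $\beta$. These sets increase with finite $T$, since inputs can be delayed. Thus $\beta(\cK)$ is compact and convex. By \eqref{eq:support}, its supporting half-planes correspond to $\cD(\ph,\gamma)$ with $\gamma=\sup\|z\|_T/\|w\|_T$, and they impose nothing if $\gamma=\infty$. If $E_\ph$ is singular, a constant input in its kernel and $T\to0$ give $\gamma=\infty$. Otherwise $w$ is a free input, so $\gamma$ is finite exactly when $H_\ph$ is stable, and then $\gamma=\gamma_\ph$. This proves the first statement.

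Let $A$ be Hurwitz and $S=\overline{\SG(G)}$. Since $\beta(S)$ is convex too, $\C_\infty\setminus S$ is covered by open sets $\mathcal O=\C_\infty\setminus\cD(\ph,\gamma)$ with $S\subseteq\cD(\ph,\gamma)$. For each of them, Parseval's identity gives
\begin{equation}\label{eq:freq}
|(G\cos\ph-I\sin\ph)v|\le\gamma|(I\cos\ph+G\sin\ph)v|
\end{equation}
for $G=G(j\omega)$, all $\omega\in\R\cup\{\infty\}$ and all $v\in\C^n$. So no point of $\mathcal O$ is an eigenvalue of any $G(j\omega)$. As $-\cot\psi$ runs through the arc $\mathcal O\cap(\R\cup\{\infty\})$, the matrix $A_\psi$ is therefore defined and has no eigenvalue on $j\R$. Its number $N(\mathcal O)$ of unstable eigenvalues is thus constant on the arc.

If two such sets $\mathcal O$ meet, then so do their arcs, because a nonempty intersection of two open half-planes is convex and unbounded. Hence $N$ is locally constant on $\C_\infty\setminus S$. It vanishes on the component of $\infty$, as $A_0=A$. Let $\zeta\in\mathcal O$ lie in that component. The arc contains $-\cot\ph$, so $A_\ph$ is Hurwitz. By \eqref{eq:freq}, $\gamma_\ph\le\gamma$, whence $\zeta\notin\cK$. This proves $\cK\subseteq\patch(S)$.

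For strictness take $G=\diag(\frac1{s+1},\,2+\frac1{s+1})$. Then $S$ contains $0$ and $3$, and by convexity the circle $|\zeta-\frac32|=\frac32$. So $\frac32\in\patch(S)$. But $(G-\frac32I)^{-1}$ is stable with norm $2$, so $\cK$ omits $|\zeta-\frac32|<\frac12$.\footnote{The appendix of \cite{Groot26} identifies the patch with the intersection of the regions certified by some $P\succeq0$. In this example that intersection is strictly smaller. The inclusions stated in \cite[Theorem~2]{Groot26} are unaffected.}\hfill$\square$

\section{Proof of Theorem~\ref{th:dich}}\label{app:dich}
All statements are trivial if $\Phi$ is empty, so assume it is not. The first lemma merges a storage function with a good upper bound and one with a good lower bound, without any loss in the supply rate.

\begin{lemma}\label{lem:merge}
Let $\ph\in\Phi$ and $a,b>0$. Suppose that $0\preceq P_1\preceq aI$ and $P_2\succeq bI$ solve \eqref{eq:lmi}, and that $I\preceq U\preceq cI$ satisfies $A_\ph^\top U+UA_\ph\preceq0$. Then \eqref{eq:lmi} has a solution $P\succ0$ with condition number at most $6a/b+3c$.
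\end{lemma}

\begin{proof}
Define a quadratic form by
\[
|x|_P^2=\min_\eta\Big\{\tfrac12|x+\eta|_{P_1}^2+\tfrac12|x-\eta|_{P_2}^2+b|\eta|_U^2\Big\}.
\]
The choice $\eta=x$ gives $P\preceq(2a+bc)I$. Since $\frac12|x-\eta|^2+|\eta|^2\ge\frac13|x|^2$, we also have $P\succeq\frac b3I$.

Take a trajectory $(x,w,z)$ of the BLS on $[t_0,t_1]$. Let $\dot\eta=A_\ph\eta$, with $\eta(t_0)$ the minimizer for $x(t_0)$. Then $(x\pm\eta,\,w,\,z\pm C_\ph\eta)$ are trajectories too. The mean of their supply rates is
\[
\gamma_\ph^2|w|^2-|z|^2-|C_\ph\eta|^2\le q_\ph .
\]
Average the storage inequalities for $P_1$ along $x+\eta$ and for $P_2$ along $x-\eta$. As $|\eta|_U$ does not increase, the expression in braces grows by at most $\int_{t_0}^{t_1}q_\ph\,dt$. It equals $|x(t_0)|_P^2$ at $t_0$ and is at least $|x(t_1)|_P^2$ at $t_1$.
\end{proof}

The second lemma supplies the upper bound. It improves the obvious estimate of order $\gamma^2$ to order $\gamma$. Its proof starts from the entropy integral of $\mathcal H_\infty$ control \cite{Mustafa}.

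\begin{lemma}\label{lem:entropy}
Consider $\xi^+=\hat A\xi+\hat Bw$, $z=\hat C\xi+\hat Dw$, with $m$ states, $n$ inputs and outputs, and $\hat A$ Schur stable. Suppose that its transfer function satisfies
\begin{equation}\label{eq:res}
\|\hat H(\mu)\|\le c_1/\Delta(\mu)\qquad\text{for }|\mu|=1,
\end{equation}
where $\Delta(\mu)$ is the distance from $\mu$ to the spectrum of $\hat A$. Suppose also that
\begin{equation}\label{eq:gram}
\textstyle\sum_{k=0}^{m-1}\hat A^k\hat B\hat B^\top(\hat A^\top)^k\succeq c_2^{-1}I .
\end{equation}
Then, for each $\gamma>0$ with $\gamma\ge\|\hat H\|_{\mathcal H_\infty}$, there is $0\preceq P\preceq c_3\gamma I$ with
\begin{equation}\label{eq:dlmi}
|\xi^+|_P^2-|\xi|_P^2\le\gamma^2|w|^2-|z|^2\quad\text{for all }\xi,w .
\end{equation}
The constant $c_3$ depends only on $m,n,c_1,c_2$.
\end{lemma}

\begin{proof}
Write $c$ for constants that depend only on $m,n,c_1,c_2$. It suffices to treat $\gamma>\|\hat H\|_{\mathcal H_\infty}$, since the case of equality follows along a convergent subsequence. The strict bounded real lemma \cite{deSouza} gives a stabilizing Riccati solution $P\succeq0$. That is, there are $L$ and an invertible $W$ such that $\hat A-\hat BW^{-1}L$ is Schur stable and
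\begin{equation}\label{eq:fact}
\gamma^2|w|^2-|z|^2-|\xi^+|_P^2+|\xi|_P^2=|L\xi+Ww|^2 .
\end{equation}
In particular, $\hat A^\top P\hat A\preceq P$ and $W^\top W=\gamma^2I-\hat D^\top\hat D-\hat B^\top P\hat B$. By \eqref{eq:gram}, $\tr P\le mc_2\tr(\hat B^\top P\hat B)$. So we must show
\begin{equation}\label{eq:goal}
\tr(\hat B^\top P\hat B)\le c\gamma .
\end{equation}
Put $\epsilon=2c_1/\gamma$. If $\epsilon>1/(2m)$, then $\gamma<4mc_1$, and \eqref{eq:goal} follows from $\hat B^\top P\hat B\preceq\gamma^2I$. Assume from now on that $\epsilon\le1/(2m)$.

On the unit circle define
\[
f=-\log\det(I-\gamma^{-2}\hat H^*\hat H)\ge0 .
\]
Substituting $\xi=(\mu I-\hat A)^{-1}\hat Bw$ in the complexification of \eqref{eq:fact} gives $\gamma^2I-\hat H^*\hat H=Z^*Z$, where $Z=W+L(\mu I-\hat A)^{-1}\hat B$. Let $a_i$ and $b_i$ be the eigenvalues of $\hat A$ and $\hat A-\hat BW^{-1}L$. Then $\det Z=\det W\prod_i(\mu-b_i)/(\mu-a_i)$, so
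\[
f(\mu)=-\log\det\frac{W^\top W}{\gamma^2}+2\sum_{i=1}^m\log\frac{|\mu-a_i|}{|\mu-b_i|}.
\]
For $|a|<1$, the function $\log|\mu-a|=\log|1-\bar a\mu|$ has mean zero on the circle. Up to sign, it is the harmonic conjugate of $\arg(1-\bar a\mu)$, which is bounded by $\pi/2$. Conjugation is bounded from $L^\infty$ to the space of functions of bounded mean oscillation \cite[Ch.~VI]{Garnett}. We obtain two facts. First,
\begin{equation}\label{eq:mean}
\frac1{2\pi}\int f=-\log\det\frac{W^\top W}{\gamma^2}\ge\frac{\tr(\hat B^\top P\hat B)}{\gamma^2}.
\end{equation}
Second, on every arc $\Gamma$, the mean $f_\Gamma$ of $f$ satisfies
\begin{equation}\label{eq:bmo}
\frac1{|\Gamma|}\int_\Gamma|f-f_\Gamma|\le c .
\end{equation}

For $t>0$, the set $\{\Delta<t\}$ is a union of at most $m$ arcs, each of length at most $2\pi t$. Let $\Omega=\{\Delta<\epsilon\}$. Outside $\Omega$, \eqref{eq:res} gives $\|\hat H\|/\gamma\le\epsilon/(2\Delta)\le\frac12$, hence $f\le n\epsilon^2/\Delta^2\le n$. Therefore
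\[
\int_{\Omega^c}f\le n\epsilon^2\int_\epsilon^\infty\frac{2}{t^3}\,2\pi mt\,dt=4\pi mn\epsilon .
\]
Next, enlarge each arc of $\Omega$ to an arc $\Gamma$ of length $4\pi m\epsilon\le2\pi$. At least half of $\Gamma$ lies outside $\Omega$, where $f\le n$. So \eqref{eq:bmo} gives $f_\Gamma\le n+2c$. As $f\ge0$, it follows that $\int_\Omega f\le4\pi m^2\epsilon(n+2c)$. Altogether $\int f\le c/\gamma$, and \eqref{eq:mean} yields \eqref{eq:goal}.
\end{proof}

We now prove the implications of the theorem.

\smallskip\noindent\textbf{(b)$\Rightarrow$(c)$\Rightarrow$(a).} If $R$ satisfies \eqref{eq:cone}, then
\[
|Rx|_{P_\ph}\le(|\alpha|+\kappa\|R-\alpha I\|)\,|x|_{P_\ph}\le|x|_{P_\ph}.
\]
Theorem~\ref{th:main}(i) gives (c). The set \eqref{eq:cone} contains a ball, so (a) follows.

\smallskip\noindent\textbf{(a)$\Rightarrow$(d).} Fix $R\in\cA_M$, $\ph\in\Phi$, $\delta>0$ and $x_0\in\R^m$. Use (P), with $w$ steering the state to $e^{A_\ph\delta}x_0$ at time $\delta$ and $w=0$ afterwards. The state just after the $k$th reset is $(Re^{A_\ph\delta})^kx_0$. By \eqref{eq:iqc}, $z\in\mathcal L_2^n$. The observability Gramian of $(C_\ph,A_\ph)$ on $[0,\delta]$ is positive definite, so these states tend to zero. Hence $Re^{A_\ph\delta}$ is Schur stable, and
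\[
|\tr(Re^{A_\ph\delta})|\le m .
\]
By (a), this holds for all $R$ in a fixed basis of $\R^{m\times m}$, and for all $\ph$ and $\delta$. This proves (d).

\smallskip\noindent\textbf{(a)$\Rightarrow$(b).} For $R\in\cA_M$, (P) and \eqref{eq:iqc} with $T=2\delta$ give $V_a^\delta(Rx)\le V_r^\delta(x)$. Letting $\delta\to\infty$ yields $\|P_-^{1/2}RP_+^{-1/2}\|\le1$. Expanding in a basis taken from $\cA_M$, we find $c$, independent of $\ph$, such that
\[
\|P_-^{1/2}NP_+^{-1/2}\|\le c\|N\|\qquad\text{for all }N\in\R^{m\times m}.
\]
Let $N$ be a rank-one matrix of norm one that maps a unit eigenvector for $\lambda_{\min}(P_+)$ to a unit eigenvector for $\lambda_{\max}(P_-)$. This gives $\lambda_{\max}(P_-)\le c^2\lambda_{\min}(P_+)$. By (d) and Theorem~\ref{th:kreiss}, there are matrices $U_\ph$ as in Lemma~\ref{lem:merge} with a common bound. That lemma, with $P_1=P_-$ and $P_2=P_+$, gives (b).

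\smallskip\noindent\textbf{(d)$\Rightarrow$(b) for a regular BLS.} The matrices $A_\ph$ may be unbounded near $\partial\Phi$, so we first pass to a compact family. Put
\[
\xi=\frac{x-(Ax+Bu)}{\sqrt2},\qquad\xi^+=\frac{x+(Ax+Bu)}{\sqrt2},
\]
so that, for symmetric $P$,
\begin{equation}\label{eq:cayley}
|\xi^+|_P^2-|\xi|_P^2=2x^\top P(Ax+Bu).
\end{equation}
For $\ph\in\Phi$, the polynomial $\chi_\ph$ has no root with $\operatorname{Re}s>0$. By regularity and Hurwitz's theorem, the same is true on $\overline\Phi$. The map $(x,u)\mapsto(\sqrt2\xi,w)$ has determinant $\chi_\ph(1)$, so it is invertible there. Thus
\[
\begin{bmatrix}\xi^+\\z\end{bmatrix}=S_\ph\begin{bmatrix}\xi\\w\end{bmatrix},\qquad S_\ph=\begin{bmatrix}\hat A_\ph&\hat B_\ph\\\hat C_\ph&\hat D_\ph\end{bmatrix},
\]
with $S_\ph$ continuous on the compact set $\overline\Phi$.

For $\ph\in\Phi$, this is the usual Cayley transform. It is minimal, $\hat A_\ph=(I+A_\ph)(I-A_\ph)^{-1}$ is Schur stable, and the transfer function has norm $\gamma_\ph>0$. The sequences $(\xi_k,u_k,y_k)$ generated by $S_\ph$ do not depend on $\ph\in\overline\Phi$. Neither does reachability of all states, nor the property that $w=z=0$ forces $\xi=0$. So $S_\ph$ is minimal on all of $\overline\Phi$. By compactness, \eqref{eq:gram} holds for $S_\ph$ and $S_\ph^\top$ with one constant $c_2$.

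By (d) and Theorem~\ref{th:kreiss}, there are $I\preceq U_\ph\preceq cI$ with $A_\ph^\top U_\ph+U_\ph A_\ph\preceq0$. By \eqref{eq:cayley} with $w=0$, the matrix $U_\ph^{1/2}\hat A_\ph U_\ph^{-1/2}$ is a contraction. On the unit circle, the resolvent of an $m\times m$ contraction has norm at most $\cot(\pi/(4m))$ divided by the distance to the spectrum \cite{Davies}. Since $S_\ph$ is bounded and $\Delta\le2$, \eqref{eq:res} holds for $S_\ph$ and $S_\ph^\top$, $\ph\in\Phi$, with one constant $c_1$.

Apply Lemma~\ref{lem:entropy} with $\gamma=\gamma_\ph$. For $S_\ph$, it gives a solution $0\preceq P_1\preceq c_3\gamma I$ of \eqref{eq:dlmi}. For $S_\ph^\top$, it gives $0\preceq Y\preceq c_3\gamma I$ with
\[
S_\ph\diag(Y,I)S_\ph^\top\preceq\diag(Y,\gamma^2I).
\]
The upper left block and \eqref{eq:gram} show $Y\succ0$. A matrix and its transpose have the same norm, so the last inequality is equivalent to
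\[
S_\ph^\top\diag(Y^{-1},\gamma^{-2}I)S_\ph\preceq\diag(Y^{-1},I).
\]
Hence $P_2=\gamma^2Y^{-1}\succeq(\gamma/c_3)I$ solves \eqref{eq:dlmi}. By \eqref{eq:cayley}, $P_1$ and $P_2$ solve \eqref{eq:lmi}. Lemma~\ref{lem:merge} gives (b) with $\kappa^2=6c_3^2+3c$.\hfill$\square$

\section{Proof of Corollary~\ref{cor:generic}}\label{app:cor}
The BLS is regular under the assumption on $\chi_\ph$, and also whenever $n=1$. So $S_\ph$ is defined on $\overline\Phi$. Computing the determinant of $(x,u)\mapsto(\mu\xi-\xi^+,w)$ in two ways gives
\[
\chi_\ph(1)\det(\mu I-\hat A_\ph)=(\mu+1)^m\chi_\ph\Big(\frac{\mu-1}{\mu+1}\Big).
\]
The assumption therefore says that, for $\ph\in\partial\Phi$, all eigenvalues of $\hat A_\ph$ on the unit circle are simple.

\emph{Sufficiency.} All $\hat A_\ph$ with $\ph\in\overline\Phi$ have spectral radius at most one. Near a given $\ph_0$, the eigenvalues that start on the circle stay simple and have continuous spectral projections. The others stay inside a fixed circle of radius less than one, and a contour integral bounds their contribution to $\hat A_\ph^k$. So the powers are bounded locally uniformly in $\ph$, and uniformly by compactness. Theorem~\ref{th:kreiss} and \eqref{eq:cayley} give (d), and Theorem~\ref{th:dich} gives the rest.

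\emph{Necessity for $n=1$.} If (d) holds, then $\hat A_\ph^\top U_\ph\hat A_\ph\preceq U_\ph$ with $I\preceq U_\ph\preceq cI$ on $\Phi$. Passing to the limit shows that $\hat A_\ph$ is power bounded for $\ph\in\partial\Phi$. Its eigenvalues on the circle are thus semisimple. They are simple because $(\hat A_\ph,\hat B_\ph)$ is controllable with one input.

\emph{Genericity.} Almost every system is minimal, and almost every $D$ has distinct eigenvalues. Fix such a $D$.

Let $\mathcal Z$ be the semialgebraic set of real $m\times m$ matrices with a multiple eigenvalue on $j\R$. Their characteristic polynomials form a set of dimension at most $m-2$. The matrices with a given characteristic polynomial form finitely many similarity classes, each of dimension at most $m^2-m$. So $\dim\mathcal Z\le m^2-2$. For fixed $B$ and $C$, the matrices $A-A_\ph$ do not depend on $A$ and form a semialgebraic set of dimension at most one. Hence, for almost every $A$, no $A_\ph$ lies in $\mathcal Z$. This settles all $\ph$ with $E_\ph$ invertible.

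For each of the finitely many other angles, $\sin\ph\ne0$, $E_\ph$ has rank $n-1$, and $\deg\chi_\ph\le m-1$. That $\chi_\ph$ has degree $m-1$ and distinct roots amounts to the nonvanishing of a polynomial in $(A,B,C)$, so one example suffices. Take nonzero $v\in\ker E_\ph$ and $p\in\ker E_\ph^\top$, and put $B=bv^\top$ and $C=pc^\top$ with $b,c\in\R^m$. Then $\chi_\ph$ is a nonzero multiple of $c^\top\operatorname{adj}(sI-A)b$, which can be any polynomial of degree $m-1$. Fubini's theorem completes the proof.\hfill$\square$

\end{document}
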